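# Testing $N$ Reals for Integer Relations up to a Large Height Requires $\Omega(N^2)$ Steps, Even with Floor, Division, and Randomness

Claude

*Autonomous unpublished manuscript*

We study unit-cost computation on $N$ real inputs with gates of bounded arity, each analytic on countably many submanifolds that cover its domain. Such gates include floor, division, sine, and arbitrary functions on the integers. Deciding whether the inputs satisfy a nonzero integer relation with coefficients bounded by $H\ge N$ takes $\Omega(N^2)$ deterministic steps, even with indirect addressing. The same holds for bounded-error randomized programs when $H\ge(288N^5)^N$. A nonuniform program matches both bounds. Real subset sum takes $\Omega(N^2/\log N)$ deterministic steps. With two-way branching and no indirect addressing, exact element distinctness takes $\Omega(N\log N/\log\log N)$ deterministic steps, although a zero-error randomized program needs only $O(N)$ expected steps.

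## 1 Introduction

Sontag (1997) proved that an analytic definable classifier with $n$ parameters cannot shatter a dense set of samples of length $2n+2$. He pointed out that this limits what networks can compute. Maass (1997) used it to obtain a linear lower bound for sigmoidal networks that solve a gap version of element distinctness (see Li et al. 2026 for recent work on such networks). Sontag's proof has two parts. The first is a dimension count, valid for countable unions of analytic manifolds, which he calls $\sigma$-analytic sets. The second is a finiteness argument, which needs definability, and the example $\sin(xu)$ shows that it cannot be omitted. This article shows that, for exact computation on real inputs, $\sigma$-analyticity alone yields strong lower bounds, some of them optimal.

The classical lower bounds over the reals also rest on finiteness. By counting connected components, Dobkin and Lipton (1978) obtained a quadratic bound for the knapsack problem on linear decision trees. Ben-Or (1983) extended it to algebraic computation trees and proved the bound $\Omega(N\log N)$ for element distinctness. Grigoriev et al. (1997) and Grigoriev (1999) treated randomized algebraic trees. Grigoriev and Vorobjov (1996) admitted Pfaffian gates, with bounds for polyhedra of the order of the square root of the logarithm of the number of faces. Ben-Amram and Galil (2001) carried the topological method over to random access machines with the operations $\{+,-,\times,/\}$, and to machines with $\{+,-,\times,\lfloor\cdot\rfloor\}$.

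A machine that has both floor and division can magnify its input by a factor of its own choosing and read off the digits. Unit-cost machines with integer division solve all problems in PSPACE in polynomial time (Bertoni et al. 1985) and sort integers in linear time (Kirkpatrick and Reisch 1984). With rounding and hashing, closest pairs can be found in fewer steps than Ben-Or's bound permits (Rabin 1976; Fortune and Hopcroft 1979). Real arithmetic with rounding is also the usual setting for integer relation algorithms (Håstad et al. 1989). Babai et al. (1988) showed that, in this setting, the existence of a relation with *unbounded* coefficients is undecidable. For bounded coefficients, for subset sum, or for element distinctness, I know of no earlier superlinear lower bound in a model that has both operations.

We prove such bounds for all three problems. For integer relations we determine the order of the nonuniform complexity. For element distinctness we find that, when indirect addressing is absent, floor and coin tosses together give linear time, while neither does so alone. (The statement about coin tosses alone is Grigoriev's.)

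The proof constructs inputs that leave a linear subspace one direction at a time, at rapidly decreasing scales. A correct program must notice each departure. This forces its first and second derivatives to encode the subspace, and a short program can encode only a few subspaces. Several ingredients have earlier sources. Topological arguments that deal with countably many analytic pieces appear in Babai et al. (1988). Leading monomials along a flag of subspaces come from Grigoriev et al. (1997). Differentiating a program to get a lower bound is due to Baur and Strassen (1983). The final count is related to the dimension argument of Shoup and Smolensky (1997) and to the use of entrywise powers in rank estimates (Alon 2009).

### 1.1 Gates, Programs, Relations.

A function $g:\mathbb R^r\to\mathbb R$ is a *$\sigma$-analytic gate* if $\mathbb R^r$ is a countable union of embedded analytic submanifolds, on each of which $g$ is analytic. Partial functions are extended by zero. Examples are:

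- the arithmetic operations, sign, floor, $\exp$, $\log$, and $\sin$;
- every function $\mathbb Z^r\to\mathbb R$, computable or not;
- every function that is definable in Sontag's sense, by analytic cell decomposition (van den Dries and Miller 1994).

A *program* on $\mathbb R^N$ is a finite rooted tree whose leaves are labeled "yes" or "no." Each internal node $\nu$ computes a value
$$v_\nu=g_\nu(z_\nu),$$
where $g_\nu$ is a $\sigma$-analytic gate and $z_\nu\in\mathbb R^r$ is a prescribed affine function of the input $x$ and of the values computed above $\nu$. If $\nu$ has several children, then $g_\nu$ takes its values among their indices, and $v_\nu$ selects the next node. Gates and real coefficients may vary freely from node to node.

The program has *type* $(s,b,r)$ if its depth is at most $s$, each node has at most $b$ children, and each gate has $r$ arguments (some possibly unused). A feedforward neural network with $s$ units, $\sigma$-analytic activations, and a thresholded output is a program of type $(s+1,2,1)$. A *randomized program* is a probability distribution on finitely many programs of a given type.

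For a finite set $\mathcal A\subset\mathbb R^N\setminus\{0\}$, the *problem $\mathcal A$* is to decide, given $x\in\mathbb R^N$, whether $a\cdot x=0$ for some $a\in\mathcal A$. We have three cases in mind:

- *Integer relation of height at most $H$:* $\mathcal A=\{-H,\dots,H\}^N\setminus\{0\}$.
- *Subset sum:* $\mathcal A=\{0,1\}^N\setminus\{0\}$.
- *Element distinctness:* $\mathcal A=\{e_i-e_j: i\ne j\}$.

Section 2 gives upper bounds and states the lower bounds. Section 3 proves the deterministic ones, and section 4 the randomized one. The linear algebra is collected in the Appendix.

## 2 Precise Statements and Remarks

We first show that no lower bound of order larger than $N^2$ is possible for these problems. Call a program *elementary* if it uses only $+,-,\times,/,\lfloor\cdot\rfloor$, integer constants, and two-way comparisons, with every operation counted.

**Proposition 2.1.** *Every finite problem $\mathcal A\subset\mathbb Z^N\setminus\{0\}$ is solved by an elementary program of depth $O(N^2)$. The implied constant is absolute; the integer constants in the program depend on $\mathcal A$.*

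*Proof.* Any table $\tau:\{0,\dots,C\}\to\mathbb Z$ can be evaluated in $O(1)$ elementary steps, by Gödel's device. After a shift, assume $\tau\ge0$. Let $B$ be a multiple of $C!$ that exceeds all values of $\tau$. The numbers $1+(c+1)B$, $0\le c\le C$, are pairwise coprime, so there is an integer $A$ with $\tau(c)=A\bmod(1+(c+1)B)$ for all $c$.

Let $h=\max_{a\in\mathcal A}\|a\|_1$. Choose an integer $\Gamma$ such that, whenever $a\in\mathcal A$ lies in the span of $\mathcal C\subseteq\mathcal A$, there is an integer identity
$$c_0a=\sum_{a'\in\mathcal C}c_{a'}a',\qquad 1\le c_0\le\Gamma,\qquad \sum|c_{a'}|\le\Gamma .$$
Put $\Lambda=(\Gamma+2)h$ and $\mu=\Gamma(\Lambda+2h)+1$.

The program keeps the integer code of a set $\mathcal C\subseteq\mathcal A$ that contains every $a\in\mathcal A$ with $a\cdot x=0$. Initially $\mathcal C=\mathcal A$. If $\mathcal C$ is empty, it answers no. Otherwise it looks up the coordinates of some $a\in\mathcal C$, and answers yes if $a\cdot x=0$. Failing that, it computes $k=\lfloor\Lambda x/(a\cdot x)\rfloor$ coordinatewise and replaces $\mathcal C$ by
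$$\mathcal C'=\{a'\in\mathcal C:\ a'\cdot k\text{ is congruent mod }\mu\text{ to an integer in }[-h,h]\}.$$
No true relation is lost, since $a'\cdot x=0$ implies $|a'\cdot k|\le h$. The set $\mathcal C'$ depends only on $\mathcal C$ and on $k\bmod\mu$, so it can be read from a finite table. A round therefore costs $O(N)$ steps.

If $a$ were in the span of $\mathcal C'$, we would have $c_0\,a\cdot k\equiv e\pmod\mu$ with $|e|\le\Gamma h$. But $|a\cdot k-\Lambda|\le h$, which gives $0<c_0\,a\cdot k-e<\mu$. Hence the dimension of the span drops in each round, and there are at most $N$ rounds. ∎

As $H$ grows with $N\ge2$ fixed, the inputs without a relation of height at most $H$ form arbitrarily many components, while the depth above stays bounded. So components cannot be counted to obtain lower bounds in our model.

**Proposition 2.2.** *Element distinctness is solved by an elementary randomized program that never errs and takes $O(N)$ expected steps on every input.*

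*Proof.* Given integers $k_1,\dots,k_m$, one can find those that are repeated in $O(m)$ steps. Compute
$$R=1+\sum_jk_j^2,\qquad B=R+(2R)^m,\qquad D=\prod_j(B-k_j).$$
Modulo $B-k_i$, the integer $D/(B-k_i)$ is congruent to $\prod_{j\ne i}(k_i-k_j)$, whose absolute value is less than $B-k_i$. Thus $k_i$ is repeated exactly when $D/(B-k_i)^2$ is an integer.

Now apply the sieve of Khuller and Matias (1995). Suppose $m\ge2$ inputs remain, and let $d_j$ be the distance from $x_j$ to the nearest other remaining input. Choose $i$ uniformly and compute $d_i$. If $d_i=0$, stop. Otherwise discard each $x_j$ for which $\lfloor x_j/d_i\rfloor$ is not repeated. Equal inputs are never discarded, and every $x_j$ with $d_j\ge d_i$ is. So fewer than $m$ inputs survive, and at most $m/2$ on average. A round costs $O(m)$ steps, and the expected total is $O(N)$. ∎

In particular, each input has a path of length $O(N)$ in some correct program. A superlinear deterministic bound therefore cannot come from the cost of certifying a single answer.

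We now state the lower bounds. Throughout, $N\ge4$, logarithms are to base 2, and
$$\rho=r(r+2).$$

**Theorem 1.** *Let $H\ge1$ be an integer, and let the finite set $\mathcal A$ contain $\{0,\dots,H\}^N\setminus\{0\}$. If a program of type $(s,b,r)$ solves $\mathcal A$, then*
$$s\ \ge\ \frac{\lfloor N^2/4\rfloor\,\log(H+1)}{\log b+5\rho\log(NH)} .$$

**Theorem 2.** *Let $m=\lfloor N/2\rfloor$. If a program of type $(s,b,r)$ solves element distinctness on $\mathbb R^N$, then*
$$s\ \ge\ \frac{\log m!}{\log b+\rho\log(1+\lceil\log m\rceil)} .$$
*For fixed $b$ and $r$, this is $\Omega(N\log N/\log\log N)$.*

**Theorem 3.** *Let $H\ge(288N^5)^N$ and $b\le N^N$. Suppose that a randomized program of type $(s,b,r)$ decides the existence of an integer relation of height at most $H$, with error probability at most $1/3$ on each input. Then*
$$s\ \ge\ \frac{\lfloor N^2/4\rfloor-1}{2+20\rho}.$$

The parameter $b$ lets us include indirect addressing. By a *real RAM* we mean a machine whose cells have integer addresses and hold real numbers. The first $N$ cells initially hold the input, and the others hold zero. In one step the machine may apply a $\sigma$-analytic gate of bounded arity to some cells, branch on a sign, or read or write at a computed address. A randomized machine may also toss a fair coin. The instructions may depend on $N$ and $H$.

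**Corollary 2.1.** *In the worst case, a deterministic real RAM needs $\Omega(N^2/\log N)$ steps for subset sum, and $\Omega(N^2)$ steps for integer relations of height at most $H$ when $H\ge N$. A randomized real RAM with error at most $1/3$ needs $\Omega(N^2)$ steps for the latter problem when $H\ge(288N^5)^N$. Both quadratic bounds are optimal up to a constant factor.*

*Proof.* Unfold a computation of $t$ steps into a tree, treating the inputs as the first $N$ writes. Keep one integer that encodes the list of addresses written so far; a gate on $\mathbb Z^2$ updates it. To read a cell, apply a second gate on $\mathbb Z^2$ to this code and the address. It returns the position of the last write to that address, if there is one, and we branch on the result.

This gives a program of depth $O(t)$ and bounded arity, with $b\le N+t+1$. We may assume $t\le N^2$. Apply theorem 1 with $H=1$ and with $H=N$, and then theorem 3. The procedure in proposition 2.1 runs on a real RAM, which gives optimality. ∎

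**Remark 2.1.** Two gaps remain. Subset sum lies between $N^2/\log N$ and $N^2$. (Without floor, Kane et al. 2019 give linear decision trees of depth $O(N^2\log N)$.) Deterministic element distinctness with two-way branching lies between $N\log N/\log\log N$ and $N\log N$.

**Remark 2.2.** It matters that the inputs are real and the problems exact. Integer inputs can be packed into one integer in $O(N)$ steps, and a single gate can then return the answer. Likewise, Maass's version of element distinctness promises that either two inputs agree or all gaps are at least 1. It is solved in $O(N)$ steps by applying the divisibility test above to the numbers $\lfloor x_i\rfloor$. Theorem 2 covers networks with sine or floor activations, but only for the exact problem.

## 3 Proof of the Deterministic Bounds

A *patch* of a gate $g$ is a set $\{w\in O:\phi(w)=0\}$, where $O\subseteq\mathbb R^r$ is open and $\phi$ is analytic on $O$, on which $g$ agrees with a function $\psi$ analytic on $O$. We allow $\phi\equiv0$. Locally, an embedded analytic submanifold is the zero set of a sum of squares of coordinates, and analytic functions on it extend to a neighborhood. So countably many patches of a $\sigma$-analytic gate cover $\mathbb R^r$.

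Let $T$ be a program and $\Omega\subseteq\mathbb R^N$ an open ball. We say that $T$ is *regular on $\Omega$ up to $\nu$* if all inputs in $\Omega$ reach the node $\nu$ and, at each earlier node $\nu'$, the set $z_{\nu'}(\Omega)$ lies in a single patch. By induction along the path, all earlier values are then analytic on $\Omega$, and so is $z_\nu$ if $\nu$ is internal. If $\nu$ is a leaf, we simply say that $T$ is *regular on $\Omega$*.

**Lemma 3.1.** *Let $U$ be a nonempty open subset of a linear subspace $L\subseteq\mathbb R^N$. There is an open ball $\Omega\subseteq\mathbb R^N$, centered in $U$ and with $\Omega\cap L\subseteq U$, for which one of the following holds.*

*(i) $T$ is regular on $\Omega$.*

*(ii) $T$ is regular on $\Omega$ up to an internal node $\nu$. For some patch of $g_\nu$ we have $z_\nu(\Omega)\subseteq O$, and the analytic function $f=\phi\circ z_\nu$ vanishes on $\Omega\cap L$ but not identically on $\Omega$.*

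*Proof.* Start at the root, with any ball centered in $U$ whose intersection with $L$ lies in $U$. Suppose that $T$ is regular on $\Omega$ up to an internal node $\nu$. The preimages of the patches under $z_\nu$ cover $\Omega\cap L$, and each is a countable union of closed sets. By Baire's theorem, one of them has an interior point relative to $L$. Replace $\Omega$ by a smaller ball around that point, so that $z_\nu(\Omega)\subseteq O$ and $\phi\circ z_\nu$ vanishes on $\Omega\cap L$.

If $\phi\circ z_\nu\not\equiv0$ on $\Omega$, we have (ii). Otherwise $v_\nu=\psi\circ z_\nu$ is analytic on $\Omega$. At a branching node it takes finitely many values, so it is constant. Thus $T$ is regular on $\Omega$ up to a child of $\nu$, and we continue. The tree is finite, so the process stops. ∎

We call the function $f$ in (ii) a *test*. When $L=\mathbb R^N$, only (i) can occur.

Suppose that $T$ is regular on a ball containing $p$. A *potential* of $T$ at $p$ is a function
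$$\Phi(x)=\sum_\nu\chi_\nu(z_\nu(x)),$$
where $\nu$ runs over the internal nodes on the path of $p$, and each $\chi_\nu$ is analytic near $z_\nu(p)$. Write $\Pi_L$ for the orthogonal projection onto a subspace $L$. We say that $T$ *captures $L$ within $\eta$* if, for some such $p$ and $\Phi$, the matrix $I+\nabla^2\Phi(p)$ is invertible and
$$\bigl\|(I+\nabla^2\Phi(p))^{-1}-\Pi_L\bigr\|<\eta .$$
Informally, $\Phi$ is nearly flat along $L$ and sharply curved across it. Lemma A.2 bounds the number of well-separated subspaces that one program can capture. We must show that a correct program captures many.

Let $E_k=\mathbb R^k\times\{0\}\subseteq\mathbb R^N$. Let $Q$ be an open cube centered on $E_k$, and let $F\not\equiv0$ be analytic on $Q$. Put $F^{[N]}=F$. For $i=N,N-1,\dots,k+1$, write
$$F^{[i]}=y_i^{a}\,h\quad\text{on }Q\cap E_i,$$
where $h$ is analytic and does not vanish identically on $Q\cap E_{i-1}$. Define $\operatorname{ord}_iF=a$, and let $F^{[i-1]}$ be the restriction of $h$ to $Q\cap E_{i-1}$. The slices of $Q$ are connected, so these orders add under multiplication.

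We will use the following consequence.

> (∗) Let $k<i\le l$. Suppose that $F$ does not vanish identically on $Q\cap E_l$, but vanishes on its intersection with a hyperplane $\alpha_iy_i+\dots+\alpha_ly_l=0$, where $\alpha_i\ne0$. Then $\operatorname{ord}_iF\ge1$.

Indeed, $F^{[l]}$ is then the restriction of $F$ to $Q\cap E_l$. It is divisible by the given linear form, and that form has $\operatorname{ord}_i$ equal to 1.

For an invertible matrix $G$, let $G_k$ consist of its first $k$ columns, so that $GE_k$ is their span. The next lemma constructs the hard inputs. It handles finitely many programs and bases simultaneously, which will allow us to choose the basis afterward.

**Lemma 3.2.** *Fix a finite set $\mathcal T$ of programs, a finite set $\mathcal G$ of invertible $N\times N$ matrices, a finite problem $\mathcal A$, an integer $1\le n<N$, and $\eta>0$. For $k=n,\dots,N$ there are*

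- *open cubes $Q_n\supseteq\dots\supseteq Q_N$, with $Q_k$ centered on $E_k$, and points $y^{(k)}\in Q_k\cap E_k$, all independent of $T$ and $G$;*
- *for each $T\in\mathcal T$ and $G\in\mathcal G$, a ball $\Omega_k\supseteq GQ_k$ on which alternative (i) or (ii) of lemma 3.1 holds for $L=GE_k$, together with a test $f_k$ in case (ii). The ball, the alternative, and the test depend only on $T$ and $G_k$.*

*These have the following properties.*

*(a) For every $G$, the point $Gy^{(N)}$ is a no-instance of $\mathcal A$.*

*(b) If $T$ gives different answers at $Gy^{(N-1)}$ and $Gy^{(N)}$, then the tests $f_n,\dots,f_{N-1}$ all exist.*

*(c) Suppose that these tests exist and that every $i\in\{n+1,\dots,N\}$ is* covered, *meaning that $\operatorname{ord}_i(f_j\circ G)\ge1$ for some $j<i$. Then $T$ captures $GE_n$ within $\eta$.*

*Proof.* Write $F_j=f_j\circ G$, regarded as a function on $Q_j$. Call a pair $(T,G)$ *active at level $k$* if $f_n,\dots,f_{k-1}$ exist and all $i$ with $n<i\le k$ are covered. For such a pair we will have chosen positive weights $\lambda_n,\dots,\lambda_{k-1}$, depending on the pair. For $y\in E_k$, put
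$$\Theta_k(y)=\tfrac12|Gy|^2-\sum_{j=n}^{k-1}\lambda_j\ln\bigl|F_j^{[k]}(y)\bigr|,\qquad R_k(y)=G_k\bigl(\nabla^2\Theta_k(y)\bigr)^{-1}G_k^{\top}.$$
The Hessian is taken in the variables $y_1,\dots,y_k$.

We construct nonempty open sets $U_k\subseteq E_k$, with $U_k\subseteq Q_{k-1}$ for $k>n$, such that for every $y\in U_k$ and every pair active at level $k$,
$$F_j^{[k]}(y)\ne0\ \ (n\le j<k),\qquad \nabla^2\Theta_k(y)\text{ is invertible},\qquad \|R_k(y)-\Pi_{GE_n}\|<\eta. \tag{3.1}$$
For $k=n$ take $U_n=E_n$. This works because $R_n=G_n(G_n^\top G_n)^{-1}G_n^\top=\Pi_{GE_n}$.

*Choice of the point.* Suppose that $U_k$ is given. Go through the finitely many distinct pairs $(T,G_k)$, active or not. For each, apply lemma 3.1 to the subspace $GE_k$ and the open set $GU_k$, obtaining a ball $\Omega_k$. Then replace $U_k$ by its nonempty open subset $\{y\in U_k:Gy\in\Omega_k\}$.

When this is finished, choose a cube $Q_k$ centered in $U_k$. Make it so small that $Q_k\cap E_k\subseteq U_k$, that $GQ_k\subseteq\Omega_k$ for all $T$ and $G$, and that $Q_k\subseteq Q_{k-1}$ if $k>n$. Whenever $f_k$ exists, $F_k^{[k]}$ is a nonzero analytic function on $Q_k\cap E_k$. Choose $y^{(k)}\in Q_k\cap E_k$ outside the zero sets of these finitely many functions. For $k=N$ there are no tests, and we choose $y^{(N)}\in Q_N$ so that (a) holds.

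*Passage to the next level.* Let $k<N$, and let $(T,G)$ be active at level $k+1$. Choose $\lambda_k>0$ so small that the Hessian $X$ at $y^{(k)}$ of
$$\Theta_k^+=\Theta_k-\lambda_k\ln\bigl|F_k^{[k]}\bigr|$$
is invertible and satisfies $\|G_kX^{-1}G_k^\top-\Pi_{GE_n}\|<\eta$.

For $n\le j\le k$, write $F_j^{[k+1]}=y_{k+1}^{a_j}h_j$, where $a_j=\operatorname{ord}_{k+1}F_j$. We have $h_j(y^{(k)})=F_j^{[k]}(y^{(k)})\ne0$. Hence, at points of $E_{k+1}$ near $y^{(k)}$ with $y_{k+1}\ne0$, no $F_j^{[k+1]}$ vanishes, and
$$\Theta_{k+1}(y)=-\kappa\ln|y_{k+1}|+\Xi(y),\qquad \kappa=\sum_{j=n}^k\lambda_ja_j .$$
Here $\Xi$ is analytic on a full neighborhood of $y^{(k)}$ in $E_{k+1}$, and its restriction to $E_k$ is $\Theta_k^+$. Since $k+1$ is covered, $\kappa>0$.

Let $y\to y^{(k)}$ with $y_{k+1}\ne0$. The leading $k\times k$ block of $\nabla^2\Theta_{k+1}(y)$ tends to $X$. The last diagonal entry is $\kappa/y_{k+1}^2+O(1)$, which tends to infinity, and the remaining entries stay bounded. By block inversion,
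$$\bigl(\nabla^2\Theta_{k+1}(y)\bigr)^{-1}\longrightarrow\begin{pmatrix}X^{-1}&0\\0&0\end{pmatrix},\qquad\text{so}\qquad R_{k+1}(y)\longrightarrow G_kX^{-1}G_k^\top .$$
There are finitely many pairs. Thus equation 3.1 holds at level $k+1$ if $U_{k+1}$ consists of the points of $Q_k\cap E_{k+1}$ with $y_{k+1}\neq0$ that are close enough to $y^{(k)}$. This completes the construction.

*Verification.* If alternative (i) holds at some level $k<N$, then $Gy^{(N-1)}$ and $Gy^{(N)}$ both lie in $\Omega_k$ and reach the same leaf. This proves (b).

Under the hypotheses of (c), the pair is active at level $N$. Put $p=Gy^{(N)}$. The program is regular on $\Omega_N$. For each $j<N$ we have $p\in\Omega_j$, so $f_j$ has the form $\phi\circ z_\nu$ for a node $\nu$ on the path of $p$. Also $f_j(p)\ne0$, by equation 3.1. Therefore
$$\Phi=-\sum_{j=n}^{N-1}\lambda_j\ln|f_j|$$
is a potential at $p$. Since $\nabla^2\Theta_N(y^{(N)})=G^\top(I+\nabla^2\Phi(p))G$, we get $R_N(y^{(N)})=(I+\nabla^2\Phi(p))^{-1}$. Now (c) follows from equation 3.1. ∎

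By a *flat* of $\mathcal A$ we mean an intersection of hyperplanes $a^\perp$ with $a\in\mathcal A$.

**Lemma 3.3.** *If $T$ solves $\mathcal A$, then for every $\eta>0$ it captures within $\eta$ each flat of $\mathcal A$ of dimension $n$, where $1\le n<N$.*

*Proof.* Write the flat as $L=a_1^\perp\cap\dots\cap a_{N-n}^\perp$, with linearly independent $a_i\in\mathcal A$. Choose vectors $w_j$ with $a_i\cdot w_j=\delta_{ij}$. Let $\mathcal G$ consist of the matrices whose first $n$ columns are a fixed basis of $L$ and whose other columns are the $w_j$, in any order. Apply lemma 3.2 with $\mathcal T=\{T\}$.

For every $G\in\mathcal G$, the space $GE_{N-1}$ is one of the hyperplanes $a_i^\perp$. So $Gy^{(N-1)}$ is a yes-instance, and by (a) and (b) all the tests exist. It remains to order the $w_j$ so that every level is covered.

Suppose that the first $k$ columns have been fixed, where $n\le k<N$, and that levels $n+1,\dots,k$ are covered for every completion of the ordering. These columns determine $f_k$. Among the unused $w_j$, choose an inclusion-minimal set $J$ such that $f_k$ does not vanish identically on
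$$\Omega_k\cap\bigl(GE_k+\operatorname{span}J\bigr).$$
Such a set exists because $f_k\not\equiv0$. It is nonempty because $f_k$ vanishes on $\Omega_k\cap GE_k$.

Place the members of $J$ next, and put $l=k+|J|$. For every completion $G$, the function $f_k\circ G$ is not identically zero on $Q_k\cap E_l$. By minimality of $J$, it vanishes there on each hyperplane $y_i=0$ with $k<i\le l$. By (∗), all these levels are covered. Continue until every column is fixed, and apply (c). ∎

*Proof of theorem 1.* Put $n=\lfloor N/2\rfloor$. For each $(N-n)\times n$ matrix $A$ with entries in $\{0,\dots,H\}$, the space $\{(u,-Au):u\in\mathbb R^n\}$ is a flat of $\mathcal A$, cut out by the rows of $(A\ \ I)$. These are $(H+1)^{\lfloor N^2/4\rfloor}$ distinct flats. Lemma 3.3 and corollary A.1 give
$$(H+1)^{\lfloor N^2/4\rfloor}\le b^s(NH)^{5\rho s}.\qquad∎$$

*Proof of theorem 2.* For each permutation $\pi$ of $\{1,\dots,m\}$, the space
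$$L_\pi=\{x:\ x_{m+i}=x_{\pi(i)},\ i=1,\dots,m\} \tag{3.2}$$
is a flat. Lemma 3.3 and corollary A.2 give $m!\le b^s(1+\lceil\log m\rceil)^{\rho s}$. ∎

**Remark 3.1.** Sontag uses definability to find one open set that avoids the degenerate configurations of all parameter values at once. Here each neighborhood is chosen after the current patches are known. Infinitely many patches may accumulate on a flat, as they do for $\sin(1/x)$, but the construction only ever enters finitely many.

## 4 Randomized Programs

In lemma 3.3 the order of the directions was adapted to the program. A randomized program requires inputs that do not depend on its coins, and proposition 2.2 shows that the lower bound can then fail. For integer relations of large height, we show that a suitably random basis covers every level with high probability.

Put
$$n=\lfloor N/2\rfloor,\qquad C=12N^2,\qquad M=NC^2=144N^5,\qquad H_0=(2M)^N .$$
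Let $\mathcal G$ be the set of lower triangular matrices with ones on the diagonal and entries
$$g_{ij}\in\{0,\dots,M^{i-j}-1\},\qquad i>j.$$
Give $\mathcal G$ the uniform distribution, so that the entries are independent.

Expanding $G^{-1}$ in powers of $G-I$ expresses its $(i,j)$ entry, for $i\ge j$, as a signed sum of at most $2^{i-j}$ products, each at most $M^{i-j}$. This entry is therefore an integer of absolute value at most $(2M)^{i-j}$. There are two consequences.

1. The last row of $G^{-1}$ is a nonzero integer vector of height at most $H_0$ that annihilates $GE_{N-1}$.
2. Let $G'$ be the top $n\times n$ block of $G_n$, and $G''$ the block below it. Then $GE_n$ is the graph of the integer matrix $G''(G')^{-1}$. Its $(i,j)$ entry, with rows numbered as in $G$, is bounded in absolute value by $\sum_{l=j}^nM^{i-l}(2M)^{l-j}\le H_0$.

Let $\mathcal T$ be the support of the randomized program in theorem 3, and let $\mathcal A$ be the problem that it solves. Apply lemma 3.2, with the number $\eta$ that corollary A.1 provides for the height $H_0$.

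**Lemma 4.1.** *Fix $T\in\mathcal T$. With probability at least $11/12$ over $G$, every test $f_k$ that exists satisfies $\operatorname{ord}_{k+1}(f_k\circ G)\ge1$.*

*Proof.* For $n\le k<l\le N$, let $\mathcal B_{k,l}$ be the set of $G\in\mathcal G$ such that

- $f_k$ exists;
- $l$ is the least index for which $f_k\circ G$ is not identically zero on $Q_k\cap E_l$;
- $\operatorname{ord}_{k+1}(f_k\circ G)=0$.

Every $G$ that violates the conclusion lies in one of these sets, and there are fewer than $N^2/2$ of them. It suffices to show that each has probability at most $2/C$.

By (∗), $\mathcal B_{k,k+1}$ is empty. So let $l\ge k+2$, and let $S$ be the operation that adds column $l$ to column $k+1$. We claim that $G$ and $S^cG$ cannot both lie in $\mathcal B_{k,l}$ for an integer $c\ne0$.

The two matrices have the same first $k$ columns, and hence the same test $f_k$. Moreover,
$$(S^cG)E_{l-1}=\{Gy:\ y\in E_l,\ y_l=c\,y_{k+1}\}.$$
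If $S^cG\in\mathcal B_{k,l}$, then $f_k$ vanishes on an open part of this subspace, and so on its whole intersection with $\Omega_k$. If also $G\in\mathcal B_{k,l}$, then $f_k\circ G$ is not identically zero on $Q_k\cap E_l$, but vanishes there on the hyperplane $c\,y_{k+1}-y_l=0$. By (∗), $\operatorname{ord}_{k+1}(f_k\circ G)\ge1$. This contradiction proves the claim.

Let $\mathcal G^\circ$ consist of those $G$ for which $S^cG\in\mathcal G$ for all $0\le c<C$. The operation $S^c$ changes only the entries $g_{i,k+1}$ with $i\ge l$. It increases each of them by at most
$$CM^{i-l}\le (C/M)\,M^{i-k-1}.$$
Hence $\Pr[G\notin\mathcal G^\circ]\le NC/M=1/C$.

By the claim, the $C$ sets $S^c(\mathcal B_{k,l}\cap\mathcal G^\circ)$, $0\le c<C$, are disjoint subsets of $\mathcal G$. They have equal size, so $\mathcal B_{k,l}\cap\mathcal G^\circ$ has probability at most $1/C$. Adding the two estimates gives $2/C$. ∎

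*Proof of theorem 3.* Draw $T$ and $G$ independently. The point $Gy^{(N-1)}$ is a yes-instance by consequence 1, and $Gy^{(N)}$ is a no-instance. Neither depends on which $T$ was drawn. So, with probability at least $1/3$, the program $T$ is correct at both, and then all the tests exist. By lemma 4.1 and lemma 3.2(c), $T$ captures $GE_n$ within $\eta$ with probability at least
$$\tfrac13-\tfrac1{12}=\tfrac14 .$$

Fix $T$ and all entries of $G$ outside $G''$ so that this happens for at least a quarter of the choices of $G''$. By consequence 2, different choices give graphs of different integer matrices of height at most $H_0$. The number of choices is $M^e$, where
$$e=\sum_{j\le n<i}(i-j)=\lfloor N^2/4\rfloor\cdot N/2 .$$
Corollary A.1 now gives
$$\tfrac14M^e\le b^s(NH_0)^{5\rho s}.$$
We have $4\le M^{N/2}$, $b\le M^N$, and $NH_0\le M^{2N}$. Comparing exponents of $M$,
$$\bigl(\lfloor N^2/4\rfloor-1\bigr)N/2\le sN(1+10\rho),$$
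which is the stated bound. ∎

**Remark 4.1.** Each point $y^{(k)}$ is chosen from a nonempty open subset of $E_k$, so it can be taken rational. The matrices $G$ can be taken rational as well. All three theorems therefore remain true if the program is required to be correct only on $\mathbb Q^N$. Here each rational is supplied as one real number, and not as a numerator and a denominator.

## Appendix

We first describe the matrices that occur in the definition of capturing. The gates enter only through a few numbers, which we treat as free variables.

**Lemma A.1.** *Fix a path from the root to a leaf in a program of type $(s,b,r)$. There is a square matrix*
$$Y(d)=Y_0+\sum_{i=1}^{D}d_iY_i,\qquad D\le\rho s,\qquad \operatorname{rank}Y_i\le1\ \ (i\ge1),$$
*with the following property. Let $p$ follow this path, and let $\Phi$ be a potential at $p$ such that $I+\nabla^2\Phi(p)$ is invertible. Then, for some $d\in\mathbb R^D$, the matrix $Y(d)$ is invertible and the leading $N\times N$ block of its inverse is $(I+\nabla^2\Phi(p))^{-1}$.*

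*Proof.* Number the internal nodes of the path $1,\dots,t$, where $t\le s$. Let $A_j$ be the $r\times(N+t)$ matrix of the linear part of $z_j$, as a function of $(x,v_1,\dots,v_t)$. It depends only on the path, and it does not involve $v_j,\dots,v_t$.

Near $p$ we have $v_j=\psi_j(z_j)$ with $\psi_j$ analytic. Let $P$ be the Jacobian at $p$ of the map $x\mapsto(x,v_1(x),\dots,v_t(x))$. The Jacobian of $z_j$ is then $A_jP$.

For any analytic $\chi$, the chain rule writes the Hessian of $\chi\circ z_j$ as $P^\top A_j^\top(\nabla^2\chi)A_jP$ plus a linear combination of the Hessians of $v_1,\dots,v_{j-1}$. Apply this inductively to the $\psi_j$, and then to the terms of $\Phi$. We obtain $r\times r$ matrices $S_j$ such that
$$I+\nabla^2\Phi(p)=P^\top WP,\qquad W=\begin{pmatrix}I_N&0\\0&0\end{pmatrix}+\sum_jA_j^\top S_jA_j .$$

Let $Z$ be the $t\times(N+t)$ matrix with rows $e_{N+j}^\top-c_jA_j$, where $c_j$ is the gradient of $\psi_j$ at $z_j(p)$, written as a row. Its last $t$ columns form a triangular matrix with ones on the diagonal, and $ZP=0$. So $Z$ has full row rank, and its kernel is the range of $P$. Put
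$$Y=\begin{pmatrix}W&Z^\top\\Z&0\end{pmatrix}.$$

Suppose that $Y$ maps $(w,w')$ to a vector whose first $N$ coordinates are $\xi$ and whose other coordinates vanish. The second block equation gives $w=Pu$, where $u$ consists of the first $N$ coordinates of $w$. Multiplying the first block equation by $P^\top$ gives
$$(I+\nabla^2\Phi(p))\,u=\xi .$$
If $\xi=0$, then $w=0$, and $Z^\top w'=0$ forces $w'=0$. Thus $Y$ is invertible, and its inverse has the required block.

Finally, regard the entries of the $S_j$, the entries of the $c_j$ in $Z$, and the entries of the $c_j$ in $Z^\top$ as independent variables. There are $(r^2+2r)t$ of them. Each multiplies a matrix of rank at most one that depends only on the path. ∎

For subspaces $L$ and $L'$ of equal dimension, with orthonormal basis matrices $V$ and $V'$, define
$$\gamma(L,L')=\det(V^\top V')^2=\det(V'^{\top}\Pi_LV').$$
This is the product of the squared cosines of their principal angles.

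**Lemma A.2.** *Let $\mathcal L$ be a finite family of subspaces of equal dimension, and let $K$ be a positive integer such that*
$$\sum_{L'\in\mathcal L,\ L'\ne L}\gamma(L,L')^K<1\qquad\text{for every }L\in\mathcal L. \tag{A.1}$$
*There is an $\eta>0$, depending only on $\mathcal L$ and $K$, such that a program of type $(s,b,r)$ captures within $\eta$ at most $b^s(K+1)^{\rho s}$ members of $\mathcal L$.*

*Proof.* Fix an orthonormal basis matrix $V_L$ for each $L$. By equation A.1, the inequality
$$|\det(V_L^\top RV_L)|^K>\sum_{L'\ne L}|\det(V_{L'}^\top RV_{L'})|^K \tag{A.2}$$
holds at $R=\Pi_L$. Choose $\eta$ so that, for every $L$, it holds whenever $\|R-\Pi_L\|<\eta$.

There are at most $b^s$ paths. Fix one, and take $Y(d)$ from lemma A.1. Let $\widetilde V_L$ be $V_L$ padded with zero rows, and define
$$q_L(d)=\det\begin{pmatrix}Y(d)&\widetilde V_L\\-\widetilde V_L^\top&0\end{pmatrix}.$$
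Each $d_i$ enters through a matrix of rank at most one, so $q_L$ has degree at most one in each variable. Hence all the polynomials $q_L^K$ lie in a space of dimension $(K+1)^D$.

When $Y(d)$ is invertible, let $R(d)$ be the leading $N\times N$ block of its inverse. The Schur complement formula gives
$$q_L(d)=\det Y(d)\cdot\det\bigl(V_L^\top R(d)V_L\bigr).$$

For each $L$ captured along this path, choose $d_L$ with $\|R(d_L)-\Pi_L\|<\eta$. Consider the matrix with entries $q_{L'}(d_L)^K$, indexed by these subspaces. By equation A.2 it is strictly diagonally dominant, so it is nonsingular. The corresponding polynomials $q_L^K$ are therefore linearly independent, and there are at most $(K+1)^{\rho s}$ of them. ∎

**Corollary A.1.** *Let $1\le n<N$, and let $H\ge1$ be an integer. Let $\mathcal L$ consist of the graphs of all $(N-n)\times n$ integer matrices with entries in $[-H,H]$. For some $\eta>0$ depending only on $N$, $n$, and $H$, a program of type $(s,b,r)$ captures within $\eta$ at most $b^s(NH)^{5\rho s}$ members of $\mathcal L$.*

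*Proof.* Suppose that $A$ and $B$ differ in entry $(i,j)$. The vector $v=(e_j,Ae_j)$ lies in the graph of $A$. The vector $w=(-B^\top e_i,e_i)$ is orthogonal to the graph of $B$. We have $|v\cdot w|\ge1$, while $|v|^2$ and $|w|^2$ are at most $NH^2$. So the largest principal angle between the two graphs has sine at least $1/(NH^2)$, and
$$\gamma\le1-\frac1{N^2H^4}.$$

Take $K=N^4H^5$. The sum in equation A.1 is at most $(2H+1)^{N^2/4}e^{-N^2H}<1$. Since $K+1\le(NH)^5$, lemma A.2 gives the result. ∎

**Corollary A.2.** *For some $\eta>0$ depending only on $N$, a program of type $(s,b,r)$ captures within $\eta$ at most $b^s(1+\lceil\log m\rceil)^{\rho s}$ of the spaces $L_\pi$ in equation 3.2.*

*Proof.* Let $P_\pi$ be the permutation matrix with $(P_\pi u)_i=u_{\pi(i)}$. An orthonormal basis of $L_\pi$ is given by the columns of $\frac1{\sqrt2}\binom{I}{P_\pi}$, padded with a zero row and supplemented by $e_N$ if $N$ is odd. Consequently,
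$$\gamma(L_\pi,L_{\pi'})=4^{-m}\det(I+P_\pi^\top P_{\pi'})^2\le4^{c-m},$$
where $c$ is the number of cycles of the permutation matrix $P_\pi^\top P_{\pi'}$. The inequality holds because each cycle contributes a factor 0 or 2 to the determinant.

Take $K=\lceil\log m\rceil$ and $q=4^K\ge m^2$. The generating function for permutations by number of cycles is $q(q+1)\cdots(q+m-1)$. Therefore
$$\sum_{\pi'}\gamma(L_\pi,L_{\pi'})^K\le\prod_{j=0}^{m-1}\Bigl(1+\frac jq\Bigr)\le e^{1/2}<2 .$$
The term $\pi'=\pi$ equals 1, so equation A.1 holds and lemma A.2 applies. ∎
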